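\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hP}{\widehat P}
\newcommand{\hV}{\widehat V}
\newcommand{\av}[1]{\langle #1\rangle_\pi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Multi-Reward Reinforcement Learning without Extra Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent interacts with an unknown episodic Markov decision process with $S$ states, $A$ actions and horizon $H$. With probability $1-\delta$, it must return an $\epsilon$-optimal policy for each of $M$ known rewards. The best previous bound, due to Chen and Zhang, is $SAH^3\epsilon^{-2}\log M$ episodes times the fourth power of a logarithm. We show that
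\[
O\Big(\frac{SAH^3}{\epsilon^2}\log\frac{eM}{\delta}\Big)
\]
episodes suffice, with a universal constant, for all $M$, all $\delta$ and all $\epsilon\le H/\log^9(2SAH)$. We also prove a matching lower bound for every $M$ from $1$ to $e^{\Omega(S)}$. The algorithm has three parts. An exploration routine estimates dyadic differences of its own value function from fresh samples. Restarting it with discounted counts gives a sampling distribution whose coverage loses no logarithm. Finally, Monte Carlo verification repairs the few misleading parts of one model shared by all rewards, which replaces the union bound over state-action pairs.
\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), an agent learns to act in a Markov decision process (MDP) from trajectories that it collects itself. For one reward function, $\widetilde\Theta(SAH^3/\epsilon^2)$ episodes are necessary and sufficient to find an $\epsilon$-optimal policy \cite{azar,domingues,settling}.

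Often one environment has to serve several objectives, and a transition observed for one of them is informative about the others. Chen and Zhang \cite{cz} quantified this sharing. For $M\ge2$ rewards known in advance, their algorithm uses
\begin{equation}\label{eq:cz}
O\Big(\frac{SAH^3}{\epsilon^2}\,\log M\cdot\log^4\frac{SAH\log M}{\min\{\epsilon,1\}\delta}\Big)
\end{equation}
episodes. They also proved a lower bound of order $SAH^3\epsilon^{-2}\min\{S,\log M\}$, for $M\gtrsim(SHA^2)^2$ and $\epsilon\le1/192$.

The cost of having many rewards is itself a logarithm, so the other logarithms matter here. When $M$ is polynomial in $SAH$, the gap between these bounds exceeds the effect they measure. For small $M$ the lower bound does not apply. The upper bound also multiplies $\log M$ by a power of $\log(1/\delta)$, where one would hope for a sum. We therefore ask:
\begin{center}
\emph{Up to a universal constant, how many episodes does it take to learn policies for $M$ known rewards?}
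\end{center}

\subsection{Our Contribution}

We give an algorithm that, for every $M\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,H]$, uses
\begin{equation}\label{eq:main}
O\Big(\frac{SAH^3}{\epsilon^2}\log\frac{eM}{\delta}+\frac{SAH^2}{\epsilon}\log^9\Big(\frac{2SAH^2}{\epsilon}\Big)\log\frac e\delta\Big)
\end{equation}
episodes (Theorem~\ref{thm:main}). The second term does not depend on $M$, and the first absorbs it once $\epsilon\le H/\log^9(2SAH)$. The outputs are deterministic Markov policies, whereas \cite{cz} returns mixtures.

We also prove a lower bound of order $SAH^3\epsilon^{-2}\log(M/\delta)$ (Theorem~\ref{thm:lb}). It holds for $\log(eM)\lesssim S$ and $\epsilon\lesssim H$, under the usual conditions $A\ge2$, $H\gtrsim\log S$ and $\delta\le1/16$. Where both results apply, the minimax sample complexity is
\[
\Theta\Big(\frac{SAH^3}{\epsilon^2}\log\frac M\delta\Big).
\]
We do not obtain the exact rate when $\epsilon$ is within a polylogarithmic factor of $H$. For $\epsilon>H/\log^6(2SAH)$, the bound \eqref{eq:cz} can be smaller than \eqref{eq:main} by logarithmic factors.

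\subsection{Related Works}

\paragraph{Tabular MDPs.}
For bandits, median elimination removes the logarithm of the number of arms from the sample complexity \cite{evendar}. Zamir, Boone, Zurek and Chen \cite{zamir} recently did this for episodic MDPs with one reward. Their bound is $O(SAH^3\epsilon^{-2}\log(2/\delta))$ when $\epsilon\le1/(S\log^2(eSAH))$ and $\delta\ge e^{-SAH}$. Running it once per reward costs a factor $M$. For discounted MDPs with a simulator, Zurek and Chen \cite{zurek} show that nonadaptive sampling must pay a factor $\log(SA/\delta)$, and that this factor suffices.

\paragraph{Reward-agnostic reinforcement learning.}
A finite list of rewards can also be handled by exploring without looking at them \cite{taskagnostic,li,ridel}. The cited bounds contain powers of $\log(SAH)$, and either a larger power of $H$ or a polynomial burn-in term. Reward-free exploration supports all rewards with $\widetilde O(S^2AH^3/\epsilon^2)$ episodes \cite{jin,menard}, so a lower bound proportional to $\log M$ needs a condition like $\log M\lesssim S$. Wang \cite{wang} treats the convex hull of the list, with a simulator and up to logarithmic factors. Table~\ref{tab} collects the closest results.

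\begin{table}[t]
\centering\small
\caption{Episodes needed for $M$ rewards. Here $\ell$ is a logarithm of the problem parameters (including $1/\delta$), $\Lambda\asymp\log(2SAH^2/\epsilon)$ and $L_\delta=\log(e/\delta)$. Constants are omitted.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Reference & Sample complexity & Comment\\\hline
\cite{ridel} & $\frac{SAH^3}{\epsilon^2}\ell^3+\frac{S^2AH^4}{\epsilon}\ell^3$ & $M\le\mathrm{poly}(SAH)$\\
\cite{cz} & $\frac{SAH^3}{\epsilon^2}\ell^4\log M$ & $M\ge2$\\
\cite{zamir} & $\frac{SAH^3}{\epsilon^2}L_\delta+\frac{H^2}{\epsilon^2}L_\delta^2+S^3AH^3L_\delta\log^4(eSAH)$ & $M=1$\\
\textbf{Theorem \ref{thm:main}} & $\frac{SAH^3}{\epsilon^2}\log\frac{eM}\delta+\frac{SAH^2}{\epsilon}\Lambda^9L_\delta$ & all $M$\\\hline
Lower bound \cite{cz} & $\frac{SAH^3}{\epsilon^2}\min\{S,\log M\}$ & $M\gtrsim(SHA^2)^2$, $\epsilon\le\frac1{192}$\\
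\textbf{Theorem \ref{thm:lb}} & $\frac{SAH^3}{\epsilon^2}\log\frac M\delta$ & $\log(eM)\lesssim S$, $\epsilon\lesssim H$\\\hline
\end{tabular}
\end{table}

\paragraph{Techniques we build on.}
Exploration bonuses of order $1/n$ come from \cite{menard}, and logarithmic potentials for designing a sampling distribution appear in \cite{li,ridel}. Estimating differences of value functions is the variance reduction of \cite{sidford,advantage}. We arrange the differences as in the binary counter of \cite{dwork} and estimate them by betting \cite{betting,mineiro}. Fixing sample sizes in one pass and filling them in another follows the sealed replay of \cite{cz}. Lemma~\ref{lem:opt} averages failures of optimism along an optimal policy, as in \cite{zamir}; see also the quasi-optimism of \cite{eqo}. Lemma~\ref{lem:res} uses the profile-counting argument of \cite{settling}. Sources for the lower bound are given in Appendix~\ref{app:lb}.

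\section{Preliminaries}

\paragraph{The learning problem.}
The MDP has $S$ states, $A$ actions and horizon $H$. Its step-dependent transition kernel $P$ and its initial distribution $\mu$ are unknown. The rewards $r^1,\dots,r^M$ are known, with values $r^m_h(s,a)\in[0,1]$. In each episode the learner chooses a policy and observes a trajectory started from $\mu$. It succeeds if, for every $m$, the expected $r^m$-return of its output $\widehat\pi^m$ is within $\epsilon$ of the optimum.

\paragraph{Normalization.}
For the upper bound, divide all rewards by $H$, so that returns lie in $[0,1]$. Put $\alpha=c\,\epsilon/H$ for a small universal $c\le1$. It suffices to find $O(\alpha)$-optimal policies, with a constant independent of $c$. We prepend a step with zero reward in which every action draws the next state from $\mu$. The initial state $s_1$ is then fixed. We keep the name $H$ for the new horizon, which changes only constants.

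\paragraph{Notations.}
States carry their step index, from $1$ to $H+1$. A \emph{row} is a pair $x=(s,a)$ at a step $h\le H$, so there are $D=SAH$ rows. A trajectory visits the rows $x_h=(s_h,a_h)$. The probability that a policy or a mixture $\rho$ visits $x$ is $d^\rho(x)$. Value functions are written $V^{\pi,m}$ and $V^{*,m}$.

For a function $f$ of the next state, $P_xf$ and $\V_x(f)$ are its mean and variance at row $x$. For $f\ge0$, let $\Ent_x(f)=P_x(f\log f)-(P_xf)\log P_xf$. The symbol $\lesssim$ hides universal constants only, and
\[
L=\log(eM/\delta),\qquad\Lambda=\log(2D/\alpha).
\]
The \emph{deficit} of a cost $b$ on rows, with values in $[0,\infty]$, is
\[
\df(b)=\max_\pi\E^\pi\min\Big\{1,\sum_{h=1}^Hb(x_h)\Big\},
\]
where $\pi$ ranges over deterministic Markov policies. It is monotone in $b$ and is unchanged when $b$ is truncated at $1$. Also $\df(yb)\le y\,\df(b)$ for $y\ge1$.

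\section{Algorithm}

Algorithm~\ref{alg:main} learns a sampling distribution, builds one empirical model from it, and checks the policies that the model proposes.

\paragraph{Exploration with dyadic differences.}
Let $J\ge2$ be the least integer with $2^J\ge J^8D/\alpha$. Set $K=2^J$, $\beta_0=J^8$ and $\iota=5J$. Then $J\lesssim\Lambda$ and
\begin{equation}\label{eq:K}
\beta_0D/\alpha\le K\le2\beta_0D/\alpha.
\end{equation}
For nonnegative samples, define the lower confidence bound
\[
\LCB(Z_1,\dots,Z_n)=\sup\Big\{z>0:\max_{\eta\in\{2^{-1},\dots,2^{-J}\}}\prod_{i=1}^n\Big(1-\eta+\eta\frac{Z_i}z\Big)>e^\iota\Big\},\qquad\sup\emptyset=0.
\]
For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $\cP(k)=\{k,k^-,(k^-)^-,\dots,0\}$, with $\cP(0)=\{0\}$.

Algorithm~\ref{alg:explore} maintains decreasing value functions $1=U^0\ge U^1\ge\cdots$ for a reward of order $1/(\text{visit count})$. With $\Delta_t=U^{t^-}-U^t$, we have
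\begin{equation}\label{eq:dyadic}
U^k=1-\sum_{t\in\cP(k)\setminus\{0\}}\Delta_t.
\end{equation}
Each $P_x\Delta_t$ is estimated only from transitions observed after $\Delta_t$ has been fixed.

\begin{algorithm}[ht]
\caption{$\texttt{Explore}(W)$, with prior counts $W\ge0$}\label{alg:explore}
\begin{algorithmic}[1]
\State Set $U^0\equiv1$ on all steps. Let $N^k(x)$ count the visits to $x$ in the first $k$ episodes of this call, and let $b^k=\beta_0/(\beta_0+W+N^k)$.
\For{$k=0,\dots,K-1$}
\State For $t\in\cP(k)\setminus\{0\}$, let $\widehat\Delta^k_t(x)$ be the $\LCB$ of the values $\Delta_t(s')$, over the successors $s'$ observed at $x$ in episodes $t+1,\dots,k$.
\State $Q^k(x)\gets b^k(x)+1-\sum_{t\in\cP(k)\setminus\{0\}}\widehat\Delta^k_t(x)$.
\State $U^{k+1}(s)\gets\min\{U^k(s),(\max_aQ^k(s,a))_+\}$ at steps $h\le H$, and $U^{k+1}\gets0$ at step $H+1$.
\State Play episode $k+1$ with a policy that is greedy for $Q^k$.
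\EndFor
\State \textbf{return} the counts $N^K$, the $K$ policies played, and the score $U^K(s_1)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Design by discounting.}
A \emph{trial} consists of $J$ epochs and starts from $W_0=0$. Epoch $i$ calls $\texttt{Explore}(W_{i-1}/2)$ and sets $W_i=W_{i-1}/2+N^K$. Let $\rho_i$ be the mixture that gives each policy played in an epoch $i'\le i$ a weight proportional to $2^{i'-i}$. The trial returns the $\rho_i$ whose epoch has the smallest score. The \emph{design} $\rho$ is the uniform mixture of the results of $\lceil10\log(e/\delta)\rceil$ independent trials.

\paragraph{Shared model.}
Set
\[
\beta=\frac{48L}\alpha+2\log\frac{40D}\delta,\qquad K_1=\Big\lceil\frac{\beta D}\alpha\Big\rceil.
\]
A pilot sample from $\rho$ fixes a size $n(x)$ for each row. The row is \emph{retained} if $n(x)\ge\beta$. A retained row collects disjoint batches $j=0,1,\dots$ of $n_j(x)=2^jn(x)$ successors, with empirical distributions $\hP_{x,j}$.

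The current model $\hP$ uses the latest complete batch of each retained row, and $\hP_x=0$ on the other rows. Planning for $r^m$ means computing $\hV^m(s)=\max_a\{r^m(s,a)+\hP_{s,a}\hV^m\}$, with terminal value $0$, and a deterministic greedy policy. No bonus is added.

\paragraph{Verification.}
If $M/\delta<\sqrt D$, the rewards are processed one at a time. Greedy policies are executed until their returns agree on average with the model's predictions. These episodes supply the later batches, which remain available to all subsequent rewards. Put
\[
T=\Big\lceil\frac{4L}{\alpha^2}\Big\rceil,\qquad K_2=\Big\lceil C_2\Big(\frac{DL}{\alpha^2}+\frac{D\Lambda^2}\alpha\Big)\Big\rceil.
\]
The universal constants $C_0$ and $C_2$ are fixed in Lemma~\ref{lem:res} and Appendix~\ref{app:final}. The algorithm aborts with arbitrary outputs if some batch $0$ is incomplete, or if the verification episodes for all rewards together would exceed $K_2$.

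\begin{algorithm}[ht]
\caption{$\texttt{Design-Plan-Verify}$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the design $\rho$.
\State Run $K_1$ independent pilot episodes from $\rho$, with visit counts $N'$. Set $n(x)\gets\lfloor N'(x)/8\rfloor$.
\State Run $K_1$ more episodes from $\rho$. The first $n(x)$ successors at each retained $x$ form its batch $0$.
\State \textbf{if} $M/\delta\ge\sqrt D$ \textbf{then return} the greedy policy for each reward.
\For{$m=1,\dots,M$}
\For{$t=1,2,\dots$}\Comment{verification episodes}
\State Plan for $r^m$ in the current model. Let $v_t=\hV^m(s_1)$ and let $\pi_t$ be the greedy policy.
\State Run $\pi_t$ once, and let $R_t$ be its $r^m$-return.
\State Add the successor of each visited retained row to that row's first incomplete batch.
\State \textbf{if} $t\ge T$ and $\sum_{i\le t}(v_i-R_i)\le(C_0+3)\alpha t$ \textbf{then break}
\EndFor
\State Draw $\lceil5L\rceil$ policies independently and uniformly from $\pi_1,\dots,\pi_t$. Run each $T$ times without updating the model, and let $\widehat\pi^m$ be the one with the best mean return.
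\EndFor
\State \textbf{return} $\widehat\pi^1,\dots,\widehat\pi^M$.
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Analysis}\label{sec:analysis}

\begin{theorem}[Sample complexity of Algorithm~\ref{alg:main}]\label{thm:main}
For all $S,A,H,M\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,H]$, the number of episodes used by Algorithm~\ref{alg:main} is always bounded by \eqref{eq:main}. With probability at least $1-\delta$, the deterministic policy $\widehat\pi^m$ is $\epsilon$-optimal for $r^m$ for every $m$. If also $\epsilon\le H/\log^9(2SAH)$, the number of episodes is
\[
O\Big(\frac{SAH^3}{\epsilon^2}\log\frac{eM}\delta\Big).
\]
\end{theorem}

\paragraph{High-level idea.}
Two logarithms have to be removed from the leading term.

The first comes from summing bonuses $1/n$ over the visits to a row. We pay it only in the lower-order term, while learning a distribution $\rho$ whose coverage has no such loss. The exploration reward depends on the data, so the usual optimism argument for a fixed reward does not apply. This is why \texttt{Explore} uses fresh samples.

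The second comes from a union bound over the $D$ rows. When $M/\delta$ is small, our sample size is too low for that bound, and some rows will be misleading. But a given row misleads a given reward with probability at most $(\delta/M)^6$. The total excess error is therefore small even after summing over all rewards. A long verification must visit misleading rows, and these visits replace their batches. Each error is thus paid for a bounded number of times, however many rewards encounter it.

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Coverage of the Design}

\begin{lemma}[One epoch]\label{lem:epoch}
For every $W\ge0$, $\texttt{Explore}(W)$ satisfies $\df(b^K)\le U^K(s_1)$ with probability at least $1-1/K$. Moreover,
\[
\E\,U^K(s_1)\lesssim\alpha\Big(1+\frac1D\,\E\sum_x\log\frac{\beta_0+W(x)+N^K(x)}{\beta_0+W(x)}\Big).
\]
\end{lemma}

Over a trial these logarithms telescope, up to $\log2$ per epoch. Their average over the $J$ epochs is a constant, which leads to the next two lemmas.

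\begin{lemma}[Design]\label{lem:design}
With probability at least $1-\delta/10$, $\df\big(\alpha/(Dd^\rho)\big)\lesssim\alpha$.
\end{lemma}

\begin{lemma}[Counts]\label{lem:counts}
Let $b(x)=\beta/\max\{n(x),\beta\}$ and $\kappa=\df(b)$. With probability at least $1-\delta/5$, we have $\kappa\lesssim\alpha$ and every retained row completes batch $0$.
\end{lemma}

\subsection{Planning in the Shared Model}

From here on we condition on a design and a pilot for which $\kappa\lesssim\alpha$. We regard all batches as drawn independently in advance and revealed as rows are visited. This does not change the law of the algorithm. A \emph{profile} chooses one batch for each retained row, and so defines a model. Put $\lambda=\alpha/8$, so that $\lambda\beta\ge6L$.

\begin{lemma}[Approximate optimism]\label{lem:opt}
With probability at least $1-\delta/10$, $V^{*,m}(s_1)-\hV^m(s_1)\lesssim\alpha$ for all $m$ and all profiles.
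\end{lemma}

\begin{lemma}[Many rewards]\label{lem:many}
Let $M/\delta\ge\sqrt D$. With probability at least $1-\delta/10$, for every $m$ the greedy policy $\pi$ of the batch-$0$ model satisfies $\hV^m(s_1)-V^{\pi,m}(s_1)\lesssim\alpha$.
\end{lemma}

\subsection{The Cost of Verification}

Number the verification episodes consecutively across rewards. Suppose episode $k$ uses reward $m$, model $\hP$ and greedy policy $\pi$. Define its \emph{residual} by
\[
\xi_k(x)=\Big((\hP_x-P_x)\hV^m-\lambda\V_x(V^{*,m})-\tfrac18\V_x(\hV^m-V^{*,m})-b(x)\Big)_+,\qquad\bar\xi_k=\E^\pi\sum_h\xi_k(x_h).
\]
It takes values in $[0,1]$ and vanishes on rows that are not retained.

\begin{lemma}[Residuals]\label{lem:res}
Let $M/\delta<\sqrt D$.
\begin{enumerate}
\item[(a)] There is a universal $C_0$ such that, on the event of Lemma~\ref{lem:opt}, every verification episode satisfies $\hV^m(s_1)-V^{\pi,m}(s_1)\le C_0\alpha+2\bar\xi_k$.
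\item[(b)] With probability at least $1-3\delta/10$, $\sum_k\bar\xi_k\lesssim D/\alpha+D\log^2K_2$.
\end{enumerate}
\end{lemma}

The sum in (b) runs over all rewards, yet its bound has no factor $M$. By (a), a verification that continues beyond $T$ episodes consumes residual at rate at least $\alpha$. This bounds the total length of all verifications.

\section{Discussion}

We have identified the minimax sample complexity of multi-reward RL as $\Theta(SAH^3\epsilon^{-2}\log(M/\delta))$ on the common range of Theorems~\ref{thm:main} and~\ref{thm:lb}. The results are theoretical, and we have not optimized the constants or the exponent $9$. Our proof leaves two questions unanswered: (i) whether the same rate holds for $H/\log^9(2SAH)<\epsilon\le H$; and (ii) whether verification extends to infinite reward classes, with $\log M$ replaced by an intrinsic dimension and no further logarithm.

\appendix

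\section{Technical Lemmas}

\begin{lemma}[Standard concentration]\label{lem:conc}
Let $y\ge0$.
\begin{enumerate}
\item[(a)] If $X_1,\dots,X_n\in[0,1]$ are adapted with conditional means $p_i$, then
\[
\PP\Big(\sum X_i\ge2\sum p_i+y\Big)\le e^{-y},\qquad\PP\Big(\sum p_i\ge2\sum X_i+y\Big)\le e^{-y/2}.
\]
\item[(b)] Fix $f$ with $|f|\le1$, a sign, and $0<\eta\le1/2$. Let $\hP_x$ be the empirical law of $n$ independent draws from $P_x$, and let $X=n[\pm(\hP_x-P_x)f-\eta\V_x(f)]$. Then
\[
\E e^{\eta X}\le1,\qquad\PP(X>y)\le e^{-\eta y},\qquad\E(X-y)_+\le e^{-\eta y}/\eta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), convexity shows that $e^{X_i-2p_i}$ and $e^{p_i/2-X_i}$ have conditional mean at most $1$. Apply Markov's inequality to their products. For (b), the moment bound follows from $e^z\le1+z+z^2$ for $|z|\le1$. Then apply Markov's inequality and integrate the tail.
\end{proof}

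\begin{lemma}[Lower confidence bound]\label{lem:lcb}
Let $Z_1,\dots,Z_n\ge0$ be i.i.d.\ with mean $\theta$ and variance $v$, where $0\le n\le K$. With probability at least $1-(J+1)e^{-\iota}$,
\[
0\le\theta-\LCB(Z_1,\dots,Z_n)\lesssim\sqrt{\frac{v\iota}{n+1}}+\frac{\theta\iota}{n+1}.
\]
\end{lemma}
\begin{proof}
If $n=0$ or $\theta=0$, then $\LCB=0$ and the claim holds. Otherwise each product in the definition is nonincreasing in $z$ and has mean $1$ at $z=\theta$. Hence $\LCB\le\theta$ except with probability $Je^{-\iota}$.

Let $g=9\sqrt{v\iota/n}+65\theta\iota/n$. If $g>\theta/2$, then $\theta-\LCB\le2g$. Assume $g\le\theta/2$, which forces $n\ge130\iota$. Put $z=\theta-g$ and $Y=Z_1/z-1\ge-1$. Then $p:=\E Y=g/z$ lies in $[65\iota/n,1]$, and $\E Y^2=(g^2+v)/z^2$. The number $\eta_*=p/(4\E Y^2)$ satisfies
\[
\eta_*\ge\eta_*p=\frac{g^2}{4(g^2+v)}\ge\frac18\min\Big\{1,\frac{81\iota}n\Big\}\ge\frac{10\iota}n\ge2^{-J}.
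\]
Let $\eta$ be the largest grid point not exceeding $\eta_*$. Then $\eta\ge\min\{1,\eta_*\}/2$, so $\eta p\ge5\iota/n$. Since $\eta Y\ge-1/2$,
\[
\E(1+\eta Y)^{-1}\le1-\eta p+2\eta^2\E Y^2\le1-\eta p/2.
\]
The reciprocal of the product at $(z,\eta)$ therefore has mean at most $e^{-5\iota/2}$. So the product exceeds $e^\iota$ except with probability $e^{-\iota}$, and then $\LCB\ge\theta-g$.
\end{proof}

\begin{lemma}[Entropy]\label{lem:ent}
Let $0\le f\le1$ and $\theta=P_xf$. Then $P_x(f-2\theta)_+\le2\Ent_x(f)$, and
\[
\V_x(f)\le8\theta\,\Ent_x(f)+\frac92\int_0^1\mathbf1\{2\theta\le z\}\,P_x(f-z)_+\,dz.
\]
\end{lemma}
\begin{proof}
We may assume $\theta>0$. Taylor's theorem for $y\log y$ gives $2\Ent_x(f)\ge P_x[(f-\theta)^2/\max\{f,\theta\}]$. The first claim follows from $(f-\theta)^2/f\ge f-2\theta$.

The same inequality bounds the contribution of $\{f\le4\theta\}$ to the variance by $8\theta\,\Ent_x(f)$. On $\{f>4\theta\}$ we have $(f-\theta)^2\le\frac94(f-2\theta)^2=\frac92\int_{2\theta}^1(f-z)_+dz$.
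\end{proof}

For the next lemma, take $b$ and $\kappa$ from Lemma~\ref{lem:counts}. Let $\tau$ be the first $h$ with $\sum_{i\le h}b(x_i)\ge1$, or $H+1$ if there is none. Write
\[
\av g=\E^\pi\sum_{h<\tau}g(x_h),\qquad\partial f(s,a)=f(s)-P_{s,a}f.
\]
Only retained rows contribute to $\av g$, since $b=1$ on the others. By the definition of the deficit, $\av b\le\kappa$ and $\PP^\pi(\tau\le H)\le\kappa\le1$.

\begin{lemma}[Stopped total variance]\label{lem:var}
If $|f|\le1$ and $f=0$ at step $H+1$, then every deterministic Markov policy $\pi$ satisfies
\[
f(s_1)\le\av{\partial f}+\kappa,\qquad\av{\V(f)}\le4\av{(\partial f)_+}-2f(s_1)+3\kappa.
\]
\end{lemma}
\begin{proof}
The event $\{h<\tau\}$ is determined by $x_1,\dots,x_h$. Telescoping gives $f(s_1)=\av{\partial f}+\E^\pi f(s_\tau)$, which proves the first claim. Telescoping $f^2$ gives
\[
\av{\V(f)}=\E^\pi f(s_\tau)^2-f(s_1)^2+\av{f^2-(Pf)^2}\le\kappa+2\av{|\partial f|}.
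\]
Now use $|y|=2y_+-y$ and the first claim.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:epoch}}

Let $\cF_k$ be the history of the first $k$ episodes. It determines $Q^k$ and $U^{k+1}$. For $0\le j<J$, let $\cT_j$ be the set of odd multiples of $2^j$ in $[1,K)$. For $t\in\cT_j$ we have $t^-=t-2^j$, and $t\in\cP(k)$ exactly when $t\le k<t+2^j$. The intervals $(t^-,t]$ with $t\in\cT_j$ are disjoint, so
\begin{equation}\label{eq:drop}
\sum_{t\in\cT_j}P_x\Delta_t\le1.
\end{equation}

\paragraph{Step 1: validity of the estimates.}
Given $\cF_t$, the function $\Delta_t$ is fixed, and the later successors at $x$ form an initial segment of an i.i.d.\ sequence with law $P_x$. Let $\cE_k\in\cF_k$ be the event that all estimates used in $Q^0,\dots,Q^k$ satisfy the conclusion of Lemma~\ref{lem:lcb}. A union bound over $x$, $t$ and the sample size gives
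\[
\PP(\cE_{K-1}^c)\le K^3(J+1)e^{-5J}\le1/K.
\]
Put $\mathrm{err}^k_t(x)=P_x\Delta_t-\widehat\Delta^k_t(x)$. By \eqref{eq:dyadic},
\begin{equation}\label{eq:Q}
Q^k(x)=b^k(x)+P_xU^k+\sum_{t\in\cP(k)\setminus\{0\}}\mathrm{err}^k_t(x),
\end{equation}
and the errors are nonnegative on $\cE_k$. Both $b^t$ and $U^t$ decrease in $t$. Induction on $t$ therefore shows that, on $\cE_k$,
\begin{equation}\label{eq:super}
U^t(s)\ge\min\{1,b^t(s,a)+P_{s,a}U^t\}\ge P_{s,a}U^t\qquad\text{for all }t\le k+1\text{ and all }(s,a).
\end{equation}
On $\cE_{K-1}$, backward induction over the steps and the concavity of $\min\{1,\cdot\}$ now give $U^K(s_1)\ge\df(b^K)$. This is the first claim.

\paragraph{Step 2: decomposition.}
Let $Y=\E\sum_{k=1}^KU^k(s_1)$, and let $x_h^{k+1}$ be the rows of episode $k+1$. On $\cE_k$, the greedy choice gives $U^{k+1}(s_h^{k+1})\le Q^k(x_h^{k+1})$. Insert \eqref{eq:Q}, telescope $U^{k+1}$ along the episode in conditional expectation, and sum over $k$. The failure event contributes at most $1$. The terms $P_x(U^k-U^{k+1})$ sum to at most $1$ for each row. Thus
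\begin{equation}\label{eq:Y}
Y\le1+D+\E B+\sum_{j<J}\E\,\mathrm{Err}_j.
\end{equation}
Here $\mathrm{Err}_j=\sum_{k,h}\mathbf1_{\cE_k}\sum_{t\in\cP(k)\cap\cT_j}\mathrm{err}^k_t(x_h^{k+1})$, and
\begin{equation}\label{eq:B}
B=\sum_{k,h}b^k(x^{k+1}_h)\le2\beta_0\sum_x\log\frac{\beta_0+W(x)+N^K(x)}{\beta_0+W(x)},
\end{equation}
because $1/y\le2\log(1+1/y)$ for $y\ge1$.

We will compare the variance of $\Delta_t$ with the weight
\[
\sigma_t(x)=\gamma+\sum_{u\in\cP(t^-)}\Ent_x(U^u-U^t),\qquad\gamma=K^{-2}.
\]

\paragraph{Step 3: a bound for each row.}
We claim that, deterministically, for every $x$ and $j$,
\begin{equation}\label{eq:row}
\sum_{t\in\cT_j}\frac{\V_x(\Delta_t)}{\sigma_t(x)}\lesssim J^3.
\end{equation}
By Lemma~\ref{lem:ent} and \eqref{eq:drop}, the sum is at most $8+\frac92\int_0^1I(z)\,dz$, where
\[
I(z)=\sum_{t\in\cT_j:\,2P_x\Delta_t\le z}\frac{P_x(\Delta_t-z)_+}{\sigma_t(x)}.
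\]
Fix $z$. For each $t$ in this sum, let $u(t)$ be the smallest $u\in\cP(t^-)$ with $2P_x(U^u-U^t)\le z$. It exists because $t^-$ qualifies.

For $t'\ge u$ put $g_u(t')=P_x(U^u-U^{t'}-z)_+$, a nondecreasing function of $t'$ with values in $[0,1]$. Let $u=u(t)$. Lemma~\ref{lem:ent} gives $\sigma_t(x)\ge(\gamma+g_u(t))/2$. The map $y\mapsto(y-z)_+$ is superadditive on $[0,\infty)$, so $P_x(\Delta_t-z)_+\le g_u(t)-g_u(t^-)$. The term of $I(z)$ indexed by $t$ is therefore at most
\[
2\,\frac{g_u(t)-g_u(t^-)}{\gamma+g_u(t)}\le2\log\frac{\gamma+g_u(t)}{\gamma+g_u(t^-)}.
\]
Since the intervals $(t^-,t]$ are disjoint, the terms that share one value of $u(t)$ sum to at most $2\log(1+1/\gamma)\lesssim J$.

Next we count the values of $u(t)$. Suppose $u=u(t)\in\cT_i$. Then $t<u+2^i\le K$, and the minimality of $u$ gives
\[
P_x\big(U^{u-2^i}-U^{u+2^i}\big)\ge P_x\big(U^{u^-}-U^t\big)>z/2.
\]
The intervals $(u-2^i,u+2^i]$ with $u\in\cT_i$ are disjoint, so at most $2/z$ elements of $\cT_i$ have this property. Including $u=0$, there are at most $1+2J/z$ values. Hence $I(z)\lesssim J^2/z$.

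Also $I(z)\le1/\gamma$ by \eqref{eq:drop}. Splitting the integral at $z=\gamma$ proves \eqref{eq:row}.

\paragraph{Step 4: a bound for each episode.}
Fix $k\ge1$ and $t\in\cP(k)\setminus\{0\}$, and let $w_k=U^{\lfloor k/2\rfloor+1}(s_1)$. We claim that on $\cE_k$,
\begin{equation}\label{eq:traj}
\E\Big[\sum_h\sigma_t(x_h^{k+1})\,\Big|\,\cF_k\Big]\lesssim J^2w_k+\frac JK.
\end{equation}
In this step, expectations are over episode $k+1$ given $\cF_k$. Every nonzero $u\in\cP(k)$ exceeds $k/2$. For such $u$, \eqref{eq:super} and telescoping give
\[
\E\sum_h|U^u(s_h)-P_{x_h}U^u|=U^u(s_1)\le w_k.
\]
For $u=0$ the left side is zero, since $U^0\equiv1$.

Now let $f=U^u-U^t$ with $u\in\cP(t^-)$. At step $H+1$, $f$ equals the constant $f_0=\mathbf1\{u=0\}$. By the above, $|f(s_1)-f_0|\le w_k$ and $\E\sum_h|f(s_h)-P_{x_h}f|\le2w_k$. With $\phi(y)=y\log y$, telescoping gives
\[
\E\sum_h\Ent_{x_h}(f)=\phi(f_0)-\phi(f(s_1))+\E\sum_h\big[\phi(f(s_h))-\phi(P_{x_h}f)\big].
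\]
On $(0,1]$ we have $|\phi'(y)|\le\log(e/\gamma)+(\log(\gamma/y))_+$. Integrating gives $|\phi(y)-\phi(y')|\le|y-y'|\log(e/\gamma)+\gamma$ on $[0,1]$. So the last display is at most $3w_k\log(e/\gamma)+(H+1)\gamma$. Summing over the at most $J$ choices of $u$, and using $H\le K$, proves \eqref{eq:traj}.

\paragraph{Step 5: combining the bounds.}
Let $n_t(x)$ count the $k$ such that $t\in\cP(k)$, $\cE_k$ holds, and episode $k+1$ visits $x$. The events $\cE_k$ decrease in $k$, so at the $i$-th such visit $\widehat\Delta_t^k(x)$ is based on $i-1$ samples. Lemma~\ref{lem:lcb}, Cauchy--Schwarz, \eqref{eq:drop} and \eqref{eq:row} give
\[
\mathrm{Err}_j\lesssim\sum_x\sum_{t\in\cT_j}\Big(\sqrt{Jn_t(x)\V_x(\Delta_t)}+J^2P_x\Delta_t\Big)
\lesssim\Big(DJ^4\sum_x\sum_{t\in\cT_j}n_t(x)\sigma_t(x)\Big)^{1/2}+DJ^2.
\]
Each $\cP(k)$ contains at most one element of $\cT_j$, and $\E\sum_kw_k\le2Y$. By \eqref{eq:traj}, the last double sum has expectation $O(J^2(Y+1))$. Jensen's inequality and \eqref{eq:Y} yield
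\[
Y\le\E B+O\Big(\sqrt{DJ^8(Y+1)}+DJ^3\Big),\qquad\text{and hence}\qquad Y\lesssim\E B+\beta_0D.
\]
Finally, $K\,\E U^K(s_1)\le Y$ by monotonicity. The second claim follows from \eqref{eq:B} and \eqref{eq:K}.\qed

\subsection{Proof of Lemma~\ref{lem:design}}

Consider one trial, with scores $\omega_1,\dots,\omega_J$. Since $W_J\le2K$, every row satisfies
\[
\sum_{i=1}^J\log\frac{\beta_0+W_i(x)}{\beta_0+W_{i-1}(x)/2}\le J\log2+\log\frac{\beta_0+W_J(x)}{\beta_0}\lesssim J.
\]
Apply Lemma~\ref{lem:epoch} to each epoch, conditionally on the earlier ones. This gives $\E\min_i\omega_i\le\frac1J\sum_i\E\omega_i\lesssim\alpha$. By Markov's inequality, $\min_i\omega_i\lesssim\alpha$ with probability at least $19/20$.

By Lemma~\ref{lem:conc}(a), the count of a row in an epoch is at most $\iota$ plus twice the sum of its visit probabilities, except with probability $e^{-\iota}$. These bounds and the first claim of Lemma~\ref{lem:epoch} hold for all rows and epochs, except with probability $J(De^{-\iota}+1/K)\le1/20$.

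Assume they hold. The unnormalized weights defining $\rho_i$ sum to at most $2K$, so $W_i\le4Kd^{\rho_i}+2\iota$. By \eqref{eq:K} and $2\iota\le\beta_0$, the final reward of epoch $i$ satisfies
\[
b^K=\frac{\beta_0}{\beta_0+W_i}\ge\frac1{2+8Dd^{\rho_i}/\alpha}\ge\frac1{10}\min\Big\{1,\frac\alpha{Dd^{\rho_i}}\Big\}.
\]
Thus $\df(\alpha/(Dd^{\rho_i}))\le10\omega_i$. So with probability at least $9/10$ the trial is \emph{good}, meaning that its result $\rho'$ has $\df(\alpha/(Dd^{\rho'}))\lesssim\alpha$.

By Hoeffding's inequality, at least half of the trials are good, except with probability $\delta/10$. Fix a trajectory and write $\ell(\rho')=\sum_h\alpha/(Dd^{\rho'}(x_h))$. Let $\bar\ell$ be the average of $\min\{1,\ell(\rho')\}$ over the good trials.

If $\bar\ell<1/2$, then at least half of the good trials have $\ell(\rho')\le2\bar\ell$. These carry weight at least $1/4$ in $\rho$, so the convexity of $1/y$ gives $\ell(\rho)\le8\bar\ell$. Hence $\min\{1,\ell(\rho)\}\le8\bar\ell$, and this also holds when $\bar\ell\ge1/2$. Taking expectations under any policy proves the lemma.\qed

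\subsection{Proof of Lemma~\ref{lem:counts}}

Let $\nu=K_1d^\rho$, and let $N''$ be the counts of the second sample. By Lemma~\ref{lem:conc}(a), except with probability $4De^{-\beta/2}\le\delta/10$, both $N\in\{N',N''\}$ satisfy $N\le2\nu+\beta$ and $\nu\le2N+\beta$ at every row.

At a retained row, $8n\le N'\le4N''+3\beta\le4N''+3n$, so $N''\ge n$. At every row, $\nu\le16(n+1)+\beta\le33\max\{n,\beta\}$. Therefore $b\le33\beta/\nu\le33\alpha/(Dd^\rho)$, and Lemma~\ref{lem:design} gives $\kappa\lesssim\alpha$.\qed

\subsection{Proof of Lemma~\ref{lem:opt}}

Fix $m$ and a deterministic optimal policy $\pi$. For $x=(s,\pi(s))$, define backward from terminal value $0$
\[
\underline V(s)=r^m(x)+\inf_j\hP_{x,j}\underline V,
\]
with $\hP_{x,j}=0$ if $x$ is not retained. Induction gives $0\le\underline V\le\hV^m\le1$ for every profile. Put
\[
\psi(x)=\sup_j\big((P_x-\hP_{x,j})\underline V\big)_+,\qquad\xi=\big(\psi-\lambda\V(\underline V)-b\big)_+.
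\]
At the successors of $x$, the function $\underline V$ depends only on batches at later steps. It is therefore independent of the batches of $x$. For retained $x$ we have $n_j(x)b(x)=2^j\beta$, so Lemma~\ref{lem:conc}(b) gives
\[
\E\xi(x)\le\sum_{j\ge0}\frac{e^{-\lambda\beta2^j}}{\lambda n_j(x)}\le2e^{-\lambda\beta}b(x).
\]
The linear functional $\av\cdot$ does not depend on the batches, so $\E\av\xi\le2e^{-\lambda\beta}\kappa$. By Markov's inequality, $\av\xi\le\kappa$ for all $m$, except with probability $2Me^{-6L}\le\delta/10$.

On the rows chosen by $\pi$, both $\partial(-\underline V)$ and $\partial(V^{*,m}-\underline V)$ are at most $\psi$. Lemma~\ref{lem:var} for $-\underline V$ gives $\av{\V(\underline V)}\le4\av\psi+5$. Hence
\[
\av\psi\le\lambda(4\av\psi+5)+2\kappa.
\]
Since $\lambda\le1/8$, this gives $\av\psi\lesssim\alpha$. Lemma~\ref{lem:var} for $V^{*,m}-\underline V$ then gives $V^{*,m}(s_1)-\underline V(s_1)\le\av\psi+\kappa\lesssim\alpha$.\qed

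\subsection{Proof of Lemma~\ref{lem:many}}

Let $\psi(x)=((\hP_{x,0}-P_x)\hV^m)_+$. As before, the values of $\hV^m$ at the successors of $x$ are independent of $\hP_{x,0}$. By Lemma~\ref{lem:conc}(b), $\psi\le\lambda\V(\hV^m)+b$ for all retained rows and all $m$, except with probability
\[
DMe^{-6L}\le(M/\delta)^3e^{-6L}\le\delta/10.
\]
On the rows chosen by the greedy policy $\pi$, we have $\partial\hV^m\le r^m+\psi$ and $\partial(\hV^m-V^{\pi,m})\le\psi$. Lemma~\ref{lem:var} gives $\av{\V(\hV^m)}\le4\av\psi+7$. So $\av\psi\le\lambda(4\av\psi+7)+\kappa$, and $\av\psi\lesssim\alpha$. The same lemma bounds $\hV^m(s_1)-V^{\pi,m}(s_1)$ by $\av\psi+\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:res}}

\paragraph{Part (a).}
Let $f=\hV^m-V^{*,m}$ and $\psi=((\hP-P)\hV^m)_+$. On the rows chosen by $\pi$, $\partial\hV^m\le r^m+\psi$. On all rows, $\partial V^{*,m}\ge r^m\ge0$. Thus $\partial f\le\psi$ along $\pi$, and $-f(s_1)\lesssim\alpha$ by Lemma~\ref{lem:opt}. Lemma~\ref{lem:var}, applied to $f$ and to $-V^{*,m}$, gives
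\[
\av{\V(f)}\le4\av\psi+O(\alpha),\qquad\av{\V(V^{*,m})}\le5.
\]
By the definition of $\xi_k$,
\[
\av\psi\le5\lambda+\tfrac12\av\psi+O(\alpha)+\kappa+\bar\xi_k.
\]
Therefore $\hV^m(s_1)-V^{\pi,m}(s_1)\le\av\psi+\kappa\le C_0\alpha+2\bar\xi_k$ for a universal $C_0$. The argument works for every profile, so $C_0$ does not depend on the stopping rule or on $C_2$.

\paragraph{Part (b).}
We split $\hV^m$ into $V^{*,m}$ and $\hV^m-V^{*,m}$. Below, $x$ ranges over retained rows. Only batches with $j\le\log_2K_2$ can be used.

For the first part, define
\[
X_{x,j}=\sum_{m=1}^Mn_j(x)\Big((\hP_{x,j}-P_x)V^{*,m}-\lambda\V_x(V^{*,m})-b(x)\Big)_+.
\]
Lemma~\ref{lem:conc}(b) gives $\E\sum_{x,j}X_{x,j}\le MD\sum_je^{-\lambda\beta2^j}/\lambda\le2MDe^{-6L}/\lambda$. Thus $\sum_{x,j}X_{x,j}\le D/\lambda$, except with probability $\delta/10$.

For the second part, we count profiles as in \cite{settling}. A \emph{schedule} lists, for each $x$ and $1\le j\le\log_2K_2$, the first verification episode whose model uses batch $j$, or records that there is none. There are at most $(K_2+1)^{D\log_2K_2}$ schedules.

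Fix one schedule. It determines a profile for each $k\le K_2$, and hence a function $f^{k,m}=\hV^m-V^{*,m}$ for each $k$ and $m$. Put
\[
Z_{x,j}=\max_{k\le K_2,\;m\le M}n_j(x)\Big((\hP_{x,j}-P_x)f^{k,m}-\tfrac18\V_x(f^{k,m})\Big)_+.
\]
Condition on all batches at steps after $h$. This fixes every $f^{k,m}$ at step $h+1$. The variables $Z_{x,j}$ of step $h$ are then independent, and each satisfies $\E e^{Z_{x,j}/8}\le1+K_2M$ by Lemma~\ref{lem:conc}(b). The variables of later steps are fixed by the conditioning. Integrating out the steps in the order $h=1,\dots,H$ gives
\[
\E\exp\Big(\frac18\sum_{x,j}Z_{x,j}\Big)\le(1+K_2M)^{D(1+\log_2K_2)}.
\]
Apply Markov's inequality and a union bound over schedules, and recall that $M/\delta<\sqrt D\le K_2$. Except with probability $\delta/10$, we get $\sum_{x,j}Z_{x,j}\lesssim D\log^2K_2$ for every schedule, including the realized one.

While batch $j$ of row $x$ is in use, $\xi_k(x)\le(X_{x,j}+Z_{x,j})/n_j(x)$. That batch is replaced after $n_{j+1}(x)=2n_j(x)$ visits. Summing over the rows $x_h^k$ visited in verification,
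\[
\sum_{k,h}\xi_k(x_h^k)\le2\sum_{x,j}(X_{x,j}+Z_{x,j})\lesssim\frac D\alpha+D\log^2K_2.
\]
Given the observed history before episode $k$, the sum $\sum_h\xi_k(x_h^k)$ lies in $[0,H]$ and has mean $\bar\xi_k$. Set both to zero after verification ends. By Lemma~\ref{lem:conc}(a), except with probability $\delta/10$,
\[
\sum_k\bar\xi_k\le2\sum_{k,h}\xi_k(x^k_h)+2H\log(10/\delta).
\]
The last term is $O(D\log K_2)$, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}

If $M/\delta\ge\sqrt D$, Lemmas~\ref{lem:counts}, \ref{lem:opt} and~\ref{lem:many} show that all outputs are $O(\alpha)$-optimal with probability at least $1-\delta$. Assume now that $M/\delta<\sqrt D$.

\paragraph{Observed returns.}
During the verification of reward $m$, let $\Sigma_t=\sum_{i\le t}(R_i-V^{\pi_i,m}(s_1))$. By Hoeffding's lemma, $\exp(\pm4\alpha\Sigma_t-2\alpha^2t)$ are nonnegative supermartingales. Their maximal inequality gives
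\begin{equation}\label{eq:mc}
|\Sigma_t|\le\alpha t\qquad\text{for all }m\text{ and all }t\ge T\text{ that are reached},
\end{equation}
except with probability $2Me^{-2\alpha^2T}\le2Me^{-8L}$. We work on this event and on those of Lemmas~\ref{lem:counts}, \ref{lem:opt} and~\ref{lem:res}.

\paragraph{Termination.}
Let $t_m$ be the number of verification episodes run for reward $m$, whether or not its verification finishes. If $t_m>T$, the test failed at $t=t_m-1\ge T$. By \eqref{eq:mc} and Lemma~\ref{lem:res}(a),
\[
(C_0+3)\alpha t<\sum_{i\le t}(v_i-R_i)\le(C_0+1)\alpha t+2\sum_{k\text{ run for }m}\bar\xi_k.
\]
In every case, then, $t_m\le T+\alpha^{-1}\sum_{k\text{ run for }m}\bar\xi_k$. Sum over $m$ and use Lemma~\ref{lem:res}(b) and $M\le D$:
\[
\sum_mt_m\lesssim\frac{DL}{\alpha^2}+\frac{D\log^2K_2}\alpha.
\]
The hidden constant does not depend on $C_2$, and $\log K_2\lesssim\Lambda+\log C_2$. For a large universal $C_2$, we therefore have $\sum_mt_m<K_2$, and the algorithm does not abort.

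\paragraph{Correctness.}
When the test for reward $m$ passes, \eqref{eq:mc} and Lemma~\ref{lem:opt} give
\[
\frac1t\sum_{i\le t}V^{\pi_i,m}(s_1)\ge\frac1t\sum_{i\le t}v_i-(C_0+4)\alpha\ge V^{*,m}(s_1)-O(\alpha).
\]
Suboptimality gaps are nonnegative, so at least half of the $\pi_i$ are $O(\alpha)$-optimal.

Given the list, the $\lceil5L\rceil$ draws all miss its better half with probability at most $2^{-5L}$. Each estimated return is within $\alpha$ of its mean, except with probability $2e^{-8L}$. Outside these events, $\widehat\pi^m$ is $O(\alpha)$-optimal. Over all rewards, these events and the failure of \eqref{eq:mc} have probability at most
\[
M\big(2^{-5L}+12Le^{-8L}+2e^{-8L}\big)\le\delta/10.
\]
The total failure probability is at most $(2+1+3+1)\delta/10<\delta$. None of the constants depends on $c$. Taking $c$ small makes every output $\epsilon$-optimal in the original scale.

\paragraph{Total episode complexity.}
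The design uses $\lceil10\log(e/\delta)\rceil JK\lesssim D\Lambda^9\log(e/\delta)/\alpha$ episodes. The two samples use $2K_1$, and verification uses at most $K_2$. The final selection takes place only when $M/\delta<\sqrt D$. Then $ML\le\sqrt D\log(e\sqrt D)\le D$, so it uses $M\lceil5L\rceil T\lesssim DL/\alpha^2$ episodes. The sum of these terms is bounded by \eqref{eq:main}.

Finally,
\[
\frac\epsilon H\log^9\frac{2SAH^2}\epsilon\lesssim\frac\epsilon H\log^9(2SAH)+\frac\epsilon H\log^9\frac H\epsilon.
\]
The right side is $O(1)$ when $\epsilon\le H/\log^9(2SAH)$, which proves the last claim.\qed

\section{Lower Bound Construction}\label{app:lb}

We return to the original scale, with rewards in $[0,1]$ at each step. The waiting state and the tree come from \cite{domingues,ridel}, and the sign vectors from \cite{jin}. Chen and Zhang \cite{cz} combine these too. They steer the policy to a target with a single unit of reward, which restricts $\epsilon$ to a constant. We steer it with a second block of absorbing states, which allows $\epsilon$ of order $H$. The final double counting is in the spirit of the subset-selection lower bound of \cite{topm}.

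\begin{theorem}\label{thm:lb}
There is a universal $c_0>0$ with the following property. Let $M\ge1$, $A\ge2$, $H\ge4\log_2S$, $\log(eM)\le c_0S$, $0<\epsilon\le H/192$ and $0<\delta\le1/16$. There are $M$ rewards such that any algorithm that knows them, and succeeds with probability at least $1-\delta$ on every MDP, uses on some MDP an expected number of episodes at least
\[
c_0\,\frac{SAH^3}{\epsilon^2}\log\frac M\delta.
\]
\end{theorem}

\begin{proof}
Put $\zeta=96\epsilon/H\le1/2$ and $d=\lfloor S/8\rfloor$. Since $c_0$ is small, $S$ is large.

\paragraph{Step 1: states and arms.}
The process starts in a state $w$. During the first $\lfloor H/4\rfloor$ steps, action $1$ stays at $w$ and the other actions enter a binary tree. After that, every action stays at $w$. The tree has known deterministic transitions and $n$ leaves, where $n$ is the largest power of two not exceeding $S/4$.

An \emph{arm} is a triple consisting of an entry time, a leaf and an action at that leaf. There are $N=\lfloor H/4\rfloor nA\gtrsim SAH$ arms. Each arm leads to one of $4d$ absorbing states, which form two blocks of size $2d$. This uses $2n+4d\le S$ states; the rest are unreachable. At every step $h>H/2$, the process is at $w$ or in an absorbing state.

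Choose $v_1,\dots,v_M\in\{\pm1\}^{2d}$ with zero coordinate sum and $c_{ij}:=\langle v_i,v_j\rangle/(2d)\le1/2$ for $i\ne j$. To obtain them, append to each of $M$ uniform vectors in $\{\pm1\}^d$ its negative. By Hoeffding's inequality this fails with probability at most $M^2e^{-d/8}<1$.

\paragraph{Step 2: instances and rewards.}
Let $G=2p-1$ be the largest odd number not exceeding $\min\{M,N\}$. Form $G$ disjoint groups of $k=\lfloor N/G\rfloor$ arms, and let $F=\max\{1,\lfloor M/N\rfloor\}$. Then
\[
GF\le M,\qquad pk\ge N/4,\qquad pF\ge M/4.
\]
Moreover, $F=1$ if $M<N$, and $k=1$ if $M\ge N$.

An instance $\theta$ \emph{tilts} at most one arm in each group, in some direction $j\le F$. Its \emph{signature} is the set of pairs $(g,j)$ such that group $g$ contains an arm tilted in direction $j$.

An arm in group $g$ moves to state $y$ of the first block with probability $(1+v_g(y))/(4d)$. It moves to state $y$ of the second block with probability $(1+\zeta v_j(y))/(4d)$ if it is tilted in direction $j$, and with probability $1/(4d)$ if it is not tilted. Arms outside the groups move uniformly to the $4d$ absorbing states.

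There is one reward for each pair $(g,j)$ with $g\le G$ and $j\le F$; pad the list to length $M$ arbitrarily. At steps $h>H/2$, reward $(g,j)$ pays $(1+v_g(y))/2$ on the first block, $(1+v_j(y))/2$ on the second block, and $3/4+3\zeta/16$ at $w$. It is zero elsewhere.

\paragraph{Step 3: decoding the signature.}
Under reward $(g,j)$, an arm of group $g'$ tilted in direction $j'$ earns in expectation
\[
\tfrac12+\tfrac14c_{gg'}+\tfrac\zeta4c_{jj'}
\]
per rewarded step. The last term is absent for an untilted arm, and an arm outside the groups earns $1/2$.

If $(g,j)$ is in the signature, some arm earns $3/4+\zeta/4$. Otherwise every arm earns at most $3/4+\zeta/8$. The wrong choice between staying at $w$ and leaving therefore costs at least $(\zeta/16)(H/2)=3\epsilon$.

An $\epsilon$-optimal policy thus stays at $w$ with probability at most $1/3$ in the first case, and at least $2/3$ in the second. This probability can be computed from the policy without knowing $\theta$. So the outputs of a successful run determine the signature. Let $E_\theta$ be the event that this decoding returns the signature of $\theta$. Then $\PP_\theta(E_\theta)\ge1-\delta$.

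\paragraph{Step 4: double counting.}
We form ordered pairs $(\theta,\theta')$ of instances that differ at one arm.
\begin{itemize}
\item If $M<N$, then $\theta$ has $p-1$ tilted arms, and $\theta'$ adds one tilt.
\item If $M\ge N$, then $\theta$ has $p$ tilted arms, and $\theta'$ removes one tilt.
\end{itemize}
In both cases each $\theta$ has $pk$ partners, which differ from it at distinct arms. Each $\theta'$ has $q=pF$ partners. Their signatures are distinct from each other and from that of $\theta'$. For a uniformly random pair, the average of $\PP_{\theta'}(E_\theta)$ is therefore at most $\delta/q$.

Let $\overline K$ be the largest expected number of episodes over all instances; we may assume it is finite. We use the change-of-measure inequality for stopped experiments \cite[Lemma~1]{kcg}. If $\theta$ and $\theta'$ differ only at arm $x$, and $E$ is determined by the stopped experiment, it states that
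\[
\E_\theta[\text{number of pulls of }x]\cdot\mathrm{KL}(P^\theta_x\,\|\,P^{\theta'}_x)\ge\mathrm{kl}\big(\PP_\theta(E),\PP_{\theta'}(E)\big),
\]
where $\mathrm{kl}$ is the binary relative entropy.

Between a tilted and an untilted arm, the $\chi^2$-divergence is at most $\zeta^2$ in either direction, and hence so is $\mathrm{KL}$. Each episode pulls at most one arm. Take $E=E_\theta$, average over pairs, and use the joint convexity of $\mathrm{kl}$:
\[
\frac{\zeta^2\overline K}{pk}\ge\mathrm{kl}\Big(1-\delta,\frac\delta q\Big)\ge(1-\delta)\log\frac q\delta-\log2\ge\frac12\log\frac q\delta\ge\frac14\log\frac M\delta.
\]
The last two steps use $q/\delta\ge\max\{16,M/(4\delta)\}$. Since $pk\ge N/4\gtrsim SAH$ and $\zeta=96\epsilon/H$, the theorem follows.
\end{proof}

\end{document}
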